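\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{dsfont}
\usepackage{hyperref}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathds{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}
\title{Which Runge-Kutta gramians make balanced truncation stable?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the real, consistent Butcher tableaus for which balanced truncation preserves stability and its error bound when the gramians of a single-input single-output system are computed by Runge-Kutta quadrature over the whole time axis. Both properties hold for all admissible step size sequences if and only if, on the Krylov space of the tableau, the quadrature weights equal the weights of the integrator and the algebraic stability matrix is \emph{negative} semidefinite. Forward Euler and Heun's method pass this test. Backward Euler and the classical fourth order method fail, even with constant steps. An explicit method which passes has order at most two. We also prove a converse of the stability theorem for balanced truncation. If the system matrix has distinct eigenvalues and both gramians come from the same quadrature rule, then the supremum, over all output vectors and reduced orders, of the real parts of the reduced poles is the logarithmic norm of the system matrix with respect to the approximate controllability gramian.
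\end{abstract}

\section{Introduction}\label{sec:intro}
Let
\begin{equation}\label{eq:lti}
\dot x(t)=Ax(t)+Bu(t),\qquad y(t)=Cx(t),
\end{equation}
with $A\in\RR^{n\times n}$ and $B,C^\T\in\RR^n$, be minimal and stable, so that $\sigma(A)$ lies in the open left half-plane $\CC_-$. Its transfer function is $G(z)=C(zI-A)^{-1}B$. Bertram and Fa\ss bender \cite{BF20} approximate the gramians of \eqref{eq:lti} by Runge-Kutta quadrature and balance the system with these approximations. They prove that the untruncated result matches moments of $G$, at points given by the step sizes and the eigenvalues of the Butcher tableau.

Balanced truncation is usually chosen for two other properties: the reduced system is stable, and its error is bounded by twice the sum of the discarded singular values. We ask which tableaus inherit these properties. One might expect the methods with the best stability properties, such as the algebraically stable ones, to be the right choice. The answer points in the opposite direction.

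Our results are the following. The tableaus are real and consistent, and the positive statements concern the limit of infinitely many steps.
\begin{itemize}
\item Let $A$ have distinct eigenvalues, and let one quadrature rule be used for both gramians. Theorem~\ref{thm:pole} gives the exact supremum of the real parts of the reduced poles as $C$ and the reduced order vary. In particular, the Lyapunov inequality $AP+PA^\T\le0$ for the approximate gramian $P$ is necessary, and not only sufficient, to exclude poles in the open right half-plane $\CC_+$.
\item Theorem~\ref{thm:main} characterizes the tableaus which preserve stability for all admissible step sizes. They also preserve the error bound. Every other tableau produces an unstable first order model for some system and some step sizes, with an arbitrarily large singular value gap. A stability preserving method with $\nu$ linear solves per step has order at most $2\nu+2$, and this is sharp (Corollary~\ref{cor:order}).
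\item With constant steps, every method which damps some purely oscillatory mode fails. The characterization for arbitrary steps remains valid if the stability function has full degree and no zero in $\CC_+$ (Theorem~\ref{thm:const}).
\end{itemize}

\subsection{Balanced truncation with approximate gramians}\label{sec:bt}
Denote the controllability and observability gramians of \eqref{eq:lti} by $\mathcal P$ and $\mathcal Q$. Suppose they are replaced by real matrices $P=Z_cZ_c^\T$ and $Q=Z_oZ_o^\T$. Let $Z_o^\T Z_c=U\Sigma T^\T$ be a singular value decomposition with singular values $\sigma_1\ge\sigma_2\ge\dots$, continued by zeros. We only consider reduced orders $r\ge1$ with $\sigma_r>\sigma_{r+1}$. With the leading $r$ singular triplets set
\begin{equation}\label{eq:rom}
\begin{gathered}
V=Z_cT_r\Sigma_r^{-1/2},\qquad W=Z_oU_r\Sigma_r^{-1/2},\\
\hat A=W^\T AV,\qquad \hat B=W^\T B,\qquad \hat C=CV .
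\end{gathered}
\end{equation}
The spaces $\spa V$ and $\spa W$ are the invariant subspaces of $PQ$ and $QP$ for their $r$ largest eigenvalues. Hence, up to similarity, the reduced system does not depend on the factors and depends continuously on $A,B,C,P,Q$. We write $\hat G$ for its transfer function and $\alpha(\hat A)$ for the largest real part of an eigenvalue of $\hat A$.

For exact gramians, and any number of inputs and outputs, $\hat A$ is stable \cite{PS82} and
\begin{equation}\label{eq:bound}
\|G-\hat G\|_{\mathcal H_\infty}\le 2\sum_{i>r}\sigma_i
\end{equation}
holds \cite{Enns84,Glover84}. The following extension is well known, cf.\ \cite{HP90}.

\begin{lemma}\label{lem:gen}
If $AP+PA^\T+BB^\T\le0$ and $A^\T Q+QA+C^\T C\le0$, then $P\ge\mathcal P$, $Q\ge\mathcal Q$, the matrix $\hat A$ is stable, and \eqref{eq:bound} holds.
\end{lemma}
\begin{proof}
Write the left-hand sides as $-B_0B_0^\T$ and $-C_0^\T C_0$. Then $P$ and $Q$ are the exact gramians of the stable minimal system with input matrix $[B,B_0]$ and output matrix $[C^\T,C_0^\T]^\T$. The function $G-\hat G$ is an entry of its truncation error.
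\end{proof}

\subsection{Earlier work}
The closest result is \cite[Thm.~2]{BF19}. It expresses the Lyapunov residual of a Runge-Kutta gramian through the algebraic stability matrix of \cite{BB79,Cro79}. The case in which this matrix vanishes is identified there with the ADI iteration. Stability of the reduced system is not studied in \cite{BF20}. The link between time stepping in balanced POD \cite{Rowley05} and interpolation goes back to \cite{Opm12}.

It is known that empirical and time-limited gramians may violate the Lyapunov inequality, and that the stability guarantee is then lost \cite{PC17,Kue17}. A semidefinite right-hand side of the Lyapunov equation is the standard sufficient condition \cite{GJ90,Kue17}. Perturbation bounds for sufficiently accurate gramians are given in \cite{ZL24}, and \cite{RW26} proves stability of a quadrature based truncation for state-space Hermitian dissipative systems. We are not aware of a necessary condition of the kind proved here, or of an earlier classification of time stepping methods.

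Our proofs use symmetrizers \cite{TZ59}, which also underlie the cross gramian \cite{FN83}. Lemma~\ref{lem:dom} exploits a pair of equal singular values with opposite signs, a configuration familiar from the balanced canonical form of \cite{Ober87}. Lemma~\ref{lem:lowrank} is related to the prescription of Ritz values by the left starting vector of the Lanczos process \cite{Gre98}. For unstable modes of orthogonal projections and their relation to the numerical range see \cite{Emb18}.

\subsection{Organization of paper}
Section~\ref{sec:poles} determines the worst reduced pole for a general quadrature rule. Runge-Kutta methods are classified in Section~\ref{sec:rk}. Consequences for the ADI iteration, balanced POD and finite time horizons follow in Section~\ref{sec:connect}, and Section~\ref{sec:examples} contains examples.

\section{Poles of the reduced system}\label{sec:poles}
In this section $A$ is a real matrix with distinct eigenvalues $\lambda_1,\dots,\lambda_n$, not necessarily stable, and $(A,B)$ is controllable. By a \emph{quadrature rule} we mean a pair
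\begin{equation}\label{eq:rule}
P=\sum_j u_j(A)BB^\T u_j(A)^\T,\qquad Q=\sum_j u_j(A)^\T C^\T Cu_j(A).
\end{equation}
Here the $u_j(A)$ are real polynomials in $A$ which do not depend on $C$. This includes real rational functions of $A$ and $e^{At}$. The sums may be convergent series or integrals. For $P\ne0$ we define the logarithmic norm
\begin{equation}\label{eq:mu}
\mu(A,P)=\inf\{\mu\in\RR\mid AP+PA^\T\le2\mu P\},\qquad \inf\emptyset=\infty .
\end{equation}

\subsection{Symmetrizers}
Let $\mathcal S(A)$ be the space of real symmetric matrices $X$ with $XA=A^\T X$. It is closed under right multiplication by real polynomials in $A$. Choose eigenvectors $v_j$ of $A$ and $w_j$ of $A^\T$ with $w_i^\T v_j=\delta_{ij}$, such that conjugate eigenvalues have conjugate eigenvectors. Since $(\lambda_i-\lambda_j)v_i^\T Xv_j=0$ for $X\in\mathcal S(A)$, the elements of $\mathcal S(A)$ are exactly the matrices
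\begin{equation}\label{eq:X}
X=\sum_{j=1}^n x_jw_jw_j^\T,\qquad x_i=\overline{x_j}\ \text{ whenever }\lambda_i=\overline{\lambda_j}.
\end{equation}
A vector $f$ is cyclic for $A$ if and only if $w_j^\T f\neq0$ for all $j$.

\begin{lemma}\label{lem:sym}
\begin{enumerate}
\item[(a)] If $f\in\RR^n$ is cyclic for $A$, then $X\mapsto Xf$ is a bijection from $\mathcal S(A)$ onto $\RR^n$, and $X$ is regular if and only if $Xf$ is cyclic for $A^\T$.
\item[(b)] Let $Z$ be real with full column rank and $AZ=ZF$. Then $X\mapsto Z^\T XZ$ maps $\mathcal S(A)$ onto $\mathcal S(F)$, and some $X\in\mathcal S(A)$ has kernel $\spa Z$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $v_j^\T Xf=x_jw_j^\T f$. In (b), the columns of $Z$ span the same complex space as the $v_j$ with $j$ in some set $J$. The vectors $Z^\T w_j$ vanish for $j\notin J$ and form an eigenbasis of $F^\T$ for $j\in J$. Both claims now follow from \eqref{eq:X}.
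\end{proof}

By (a), the observable output vectors are exactly $C=B^\T X$ with regular $X\in\mathcal S(A)$. Then $u_j(A)^\T C^\T=Xu_j(A)B$, and therefore $Q=XPX$. Write $P=ZZ^\T$ with $Z$ of full column rank, and take $Z_c=Z$ and $Z_o=XZ$. The matrix to be decomposed in \eqref{eq:rom} is the symmetric matrix
\[
H=Z^\T XZ .
\]
The $\sigma_i$ are the moduli of its eigenvalues. We call a subspace \emph{dominant} for $H$ if it is nonzero and, for some $t>0$, equal to the sum of the eigenspaces for the eigenvalues of modulus greater than $t$. The columns of $T_r$ form an orthonormal basis of a dominant subspace, and every dominant subspace arises in this way. As $U_r=HT_r\Sigma_r^{-1}$, the matrix $\hat A$ is similar to
\begin{equation}\label{eq:Ahat}
(T_r^\T HT_r)^{-1}\,T_r^\T Z^\T XAZT_r .
\end{equation}
If $AZ=ZF$, this equals $T_r^\T FT_r$. We denote such an orthogonal compression of $F$ to a subspace $\mathcal V$ by $F_{\mathcal V}$.

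\subsection{Two lemmas on compressions}
We use Rellich's theorem \cite[Chp.~II.6]{Kato}. For real symmetric $H$ and $E$, the matrix $H+\eta E$ has an orthonormal eigenbasis $f_i(\eta)$ with eigenvalues $\theta_i(\eta)$, both analytic near $\eta=0$. The vectors $f_i(0)$ in an eigenspace of $H$ are eigenvectors of the compression of $E$ to that eigenspace, with eigenvalues $\theta_i'(0)$.

\begin{lemma}\label{lem:dom}
Let $F$ be real with distinct eigenvalues, and let $\mu$ be the largest eigenvalue of $\frac12(F+F^\T)$. The supremum of $\alpha(F_{\mathcal V})$ over all $H\in\mathcal S(F)$ and all subspaces $\mathcal V$ dominant for $H$ equals $\mu$.
\end{lemma}
\begin{proof}
Every compression satisfies $\alpha(F_{\mathcal V})\le\mu$. Replacing $F$ by $F-\mu I$ does not change $\mathcal S(F)$, so assume $\mu=0$. Then $D=-(F+F^\T)$ is positive semidefinite, and there is $f\ne0$ with $Df=0$.

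First let $f$ be cyclic for $F$. By Lemma~\ref{lem:sym} there is $H\in\mathcal S(F)$ with $Hf=f$. Define
\[
\mathcal E_\pm=\ker(H\mp I),\qquad \mathcal N_\pm=\mathcal E_\pm\cap\ker D,\qquad \mathcal N=\mathcal N_+\oplus\mathcal N_-\ni f .
\]
Let $\mathcal V_0$ be the sum of the eigenspaces of $H$ for eigenvalues of modulus greater than one, and put $\mathcal V=\mathcal V_0\oplus\mathcal N$. For $x\in\mathcal N_\pm$ we have
\[
HFx=F^\T Hx=\pm F^\T x=\mp Fx .
\]
Thus $F\mathcal N\subseteq\mathcal E_+\oplus\mathcal E_-$ is orthogonal to $\mathcal V_0$, and $\mathcal N$ is invariant under $F_{\mathcal V}$. The restriction of $F_{\mathcal V}$ to $\mathcal N$ is skew-symmetric, because $\mathcal N\subseteq\ker D$. Hence $\alpha(F_{\mathcal V})\ge0$.

It remains to approximate $\mathcal V$ by dominant subspaces. Consider $H+\eta HF\in\mathcal S(F)$. For $x\in\mathcal E_\pm$ we have $x^\T HFx=\mp\frac12x^\T Dx$. The eigenvalues emerging from $\pm1$ therefore satisfy
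\[
|\theta_i(\eta)|=1-\tfrac12\eta\,\delta_i+O(\eta^2),
\]
where the $\delta_i\ge0$ are the eigenvalues of the compression of $D$ to $\mathcal E_\pm$. Since $D\ge0$, the kernel of this compression is $\mathcal N_\pm$. So for small $\eta>0$ the vectors $f_i(\eta)$ with $|\theta_i(0)|>1$, together with those with $|\theta_i(0)|=1$ and $\delta_i=0$, span a dominant subspace. It tends to $\mathcal V$ as $\eta\to0$, which proves the claim for cyclic $f$.

Otherwise let $\mathcal U$ be the smallest $F$-invariant subspace containing $f$. The first case applies to $F_{\mathcal U}$. Given $\delta>0$, it yields $H_{\mathcal U}\in\mathcal S(F_{\mathcal U})$ with a dominant subspace $\mathcal W\subseteq\mathcal U$ such that $\alpha(F_{\mathcal W})>-\delta$. By Lemma~\ref{lem:sym} there are $H,E\in\mathcal S(F)$ such that $\ker H=\mathcal U$ and the compression of $E$ to $\mathcal U$ is $H_{\mathcal U}$. By Rellich's theorem, $H+\eta E$ has dominant subspaces which tend to $\mathcal V=\mathcal U^\perp\oplus\mathcal W$. As $F\mathcal W\subseteq\mathcal U$, the space $\mathcal W$ is invariant under $F_{\mathcal V}$. Hence $\alpha(F_{\mathcal V})>-\delta$.
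\end{proof}

The second lemma covers low-rank factors.

\begin{lemma}\label{lem:lowrank}
Let $Z\in\RR^{n\times\ell}$ have full column rank, and suppose that $\mathcal U=\spa Z$ is not $A$-invariant. For all but finitely many $z\in\RR$ there is a regular $X\in\mathcal S(A)$ such that $Z^\T XZ$ is regular and $Z^\T X(A-zI)Z$ is singular.
\end{lemma}
\begin{proof}
Put $\Delta(X)=\det(Z^\T XZ)$. By the Cauchy-Binet formula, the coefficients of $\Delta$ as a polynomial in the $x_j$ of \eqref{eq:X} are the squared maximal minors of $[w_1,\dots,w_n]^\T Z$. So $\Delta$ does not vanish on any nonempty open subset of $\mathcal S(A)$.

We next construct a regular $Y\in\mathcal S(A)$ with $\Delta(Y)=0$. Let $J_0$ be the set of $j$ with $v_j\in\mathcal U+\ii\,\mathcal U$, and $J_1\supseteq J_0$ the set of $j$ with $Z^\T w_j\neq0$. As $\mathcal U$ is not invariant, $J=J_1\setminus J_0$ is not empty. Take a generic vector of $\mathcal U$ and remove its components along $v_j$, $j\in J_0$. This gives $f\in\mathcal U$ with $w_j^\T f\ne0$ exactly for $j\in J$. Likewise, take a generic vector of $\mathcal U^\perp$ and remove its components along $w_j$, $j\notin J_1$. This gives $y\in\mathcal U^\perp$ with $v_j^\T y\ne0$ exactly for $j\in J$. Define $Y$ by \eqref{eq:X} with $x_j=v_j^\T y/w_j^\T f$ for $j\in J$ and $x_j=1$ otherwise. Then $Y$ is regular and $Yf=y$, so $\Delta(Y)=0$.

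If for some regular $Y\in\mathcal S(A)$ with $\Delta(Y)=0$ the rational function $z\mapsto\Delta(Y(A-zI)^{-1})$ is not identically zero, then $X=Y(A-zI)^{-1}$ proves the lemma. Assume that it is identically zero for every such $Y$. By iteration and homogeneity, $\Delta(Yp(A)^{-1})=0$ for all real polynomials $p$ of degree $n-1$ with distinct real roots outside $\sigma(A)$. These $p$ form an open set among the polynomials of degree less than $n$. So the matrices $Yp(A)^{-1}$ fill an open subset of $\mathcal S(A)$, a contradiction.
\end{proof}

\subsection{The worst reduced pole}
We can now state the converse of the stability theorem.

\begin{theorem}\label{thm:pole}
Let $A$ have distinct eigenvalues, let $(A,B)$ be controllable, and let $P\ne0$ and $Q$ be given by a quadrature rule \eqref{eq:rule}. Then
\begin{equation}\label{eq:sup}
\sup_{C,\,r}\ \alpha(\hat A)=\mu(A,P),
\end{equation}
where $C$ runs through the real vectors with $(A,C)$ observable and $r$ through the orders with $\sigma_r>\sigma_{r+1}$. In particular, no such $\hat A$ has an eigenvalue in $\CC_+$ if and only if $AP+PA^\T\le0$.

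If the range of $P$ is not $A$-invariant, then all but finitely many real numbers occur as eigenvalues of $\hat A$ for $r=\rank P$ and suitable $C$.
\end{theorem}
\begin{proof}
Suppose first that $AZ=ZF$ for some $F$. Then $AP+PA^\T=Z(F+F^\T)Z^\T$, so $\mu(A,P)$ is the largest eigenvalue of $\frac12(F+F^\T)$. By \eqref{eq:Ahat}, $\hat A$ is similar to the compression of $F$ to a dominant subspace of $H=Z^\T XZ$. Every $H\in\mathcal S(F)$ is obtained from some $X\in\mathcal S(A)$. The regular $X$ are dense, and a dominant subspace varies continuously under small perturbations. Thus Lemma~\ref{lem:dom} gives \eqref{eq:sup}.

If $\spa Z$ is not invariant, Lemma~\ref{lem:lowrank} and \eqref{eq:Ahat} with $r=\rank P$ give the last statement, and the supremum is infinite. So is $\mu(A,P)$. Indeed, let $E=2\mu P-AP-PA^\T\ge0$. Every $y\in\ker P$ satisfies $y^\T Ey=0$, hence $0=Ey=-PA^\T y$. Then $\ker P$ would be $A^\T$-invariant and $\spa Z$ would be $A$-invariant.
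\end{proof}

\section{Runge-Kutta gramians}\label{sec:rk}
Let $\Lambda\in\RR^{s\times s}$, $\beta\in\RR^s$ and $\tilde\beta\in\RR^s_{\ge0}$. We assume consistency, $\beta^\T\one=\tilde\beta^\T\one=1$, where $\one$ is the vector of ones. For step sizes $\omega_j>0$, the quadrature of \cite[Alg.~1]{BF20} starts from $h_0=B$, $P_0=0$ and computes
\begin{equation}\label{eq:alg}
\begin{gathered}
\mathcal H_j=h_{j-1}\one^\T+\omega_jA\mathcal H_j\Lambda^\T,\qquad h_j=h_{j-1}+\omega_jA\mathcal H_j\beta,\\
P_j=P_{j-1}+\omega_j\mathcal H_j\diag(\tilde\beta)\mathcal H_j^\T .
\end{gathered}
\end{equation}
We call the step sizes \emph{admissible} if $I-\omega_j\lambda\Lambda$ is regular for all $j$ and all $\lambda\in\sigma(A)$, $h_N\to0$, and $P=\lim P_N$ exists. The matrix $Q$ is obtained in the same way from $A^\T$ and $C^\T$. Define
\[
g(z)=(I-z\Lambda)^{-1}\one,\qquad \kappa(z)=zg(z),\qquad R(z)=1+\beta^\T\kappa(z).
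\]
Then $R$ is the stability function, $h_j=R(\omega_jA)h_{j-1}$, and the columns of $\mathcal H_j$ are $g_i(\omega_jA)h_{j-1}$. So if the same steps are used twice, $P$ and $Q$ have the form \eqref{eq:rule}. Steps which are eventually equal to $\omega$ are admissible if the regularity condition holds and $|R(\omega\lambda)|<1$ on $\sigma(A)$.

\subsection{The Lyapunov residual}
Put
\begin{gather*}
d=\tilde\beta-\beta,\qquad M=\diag(\tilde\beta)\Lambda+\Lambda^\T\diag(\tilde\beta)-\beta\beta^\T,\\
\mathcal K=\spa\{\one,\Lambda\one,\dots,\Lambda^{s-1}\one\}.
\end{gather*}
We call the tableau \emph{expansive} if
\begin{equation}\label{eq:exp}
d^\T x=0\quad\text{and}\quad x^\T Mx\le0\qquad\text{for all }x\in\mathcal K .
\end{equation}
If $(\Lambda^\T,\one^\T)$ is observable, as is implied by the assumptions of \cite[Thm.~3.1]{BF20}, then $\mathcal K=\RR^s$ and \eqref{eq:exp} reads $\tilde\beta=\beta$, $M\le0$. Algebraic stability is the opposite condition $M\ge0$. For $\tilde\beta=\beta$, passing to the adjoint tableau $(\one\beta^\T-\Lambda,\beta)$ replaces $M$ by $-M$. In the observable case a tableau is thus expansive exactly if $\tilde\beta=\beta$ and its adjoint is algebraically stable.

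Let $K_j=A\mathcal H_j$. From \eqref{eq:alg} we obtain
\begin{align*}
A(P_j-P_{j-1})&=\omega_jK_j\tilde\beta h_{j-1}^\T+\omega_j^2K_j\diag(\tilde\beta)\Lambda K_j^\T,\\
h_jh_j^\T-h_{j-1}h_{j-1}^\T&=\omega_j(K_j\beta h_{j-1}^\T+h_{j-1}\beta^\T K_j^\T)+\omega_j^2K_j\beta\beta^\T K_j^\T .
\end{align*}
Summation gives the following identity, which is \cite[Thm.~2]{BF19} for $d=0$:
\begin{multline}\label{eq:res}
AP_N+P_NA^\T+BB^\T=h_Nh_N^\T\\
+\sum_{j=1}^N\Big(\omega_j\big(K_jd\,h_{j-1}^\T+h_{j-1}d^\T K_j^\T\big)+\omega_j^2K_jMK_j^\T\Big).
\end{multline}
We also need its scalar form. With $\phi(z,z')=g(z)^\T\diag(\tilde\beta)g(z')$ and $g=\one+\Lambda\kappa$, the same calculation shows
\begin{equation}\label{eq:m}
\begin{split}
m(z,z')&:=(z+z')\phi(z,z')+1-R(z)R(z')\\
&\phantom{:}=d^\T\big(\kappa(z)+\kappa(z')\big)+\kappa(z)^\T M\kappa(z').
\end{split}
\end{equation}
Let $w_a$ be eigenvectors of $A^\T$ for $\lambda_a$, scaled so that $w_a^\T B=1$, and let $\pi_j(z)=R(\omega_1z)\cdots R(\omega_jz)$, $\pi_0=1$. For admissible steps,
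\begin{equation}\label{eq:scalar}
(\lambda_a+\lambda_b)\,w_a^\T Pw_b+1=\sum_{j\ge1}\pi_{j-1}(\lambda_a)\pi_{j-1}(\lambda_b)\,m(\omega_j\lambda_a,\omega_j\lambda_b).
\end{equation}

\begin{lemma}\label{lem:kernel}
The tableau is expansive if and only if $\sum_{a,b}y_ay_b\,m(z_a,z_b)\le0$ for all finite families of real $y_a$ and negative $z_a$ with $I-z_a\Lambda$ regular.
\end{lemma}
\begin{proof}
The sum equals $2\xi\,d^\T x+x^\T Mx$ with $(\xi,x)=\sum_ay_a(1,\kappa(z_a))$. These pairs fill $\RR\times\mathcal K$. Indeed, $\kappa(z)=\sum_{j\ge0}z^{j+1}\Lambda^j\one$ near zero, so the rational function $\xi'+x'^\T\kappa(z)$ vanishes identically if and only if $\xi'=0$ and $x'\perp\mathcal K$. As $\xi$ is arbitrary, nonpositivity is equivalent to \eqref{eq:exp}.
\end{proof}

\subsection{Arbitrary step sizes}
The next theorem answers our question. Its second part shows that no fixed requirement on the singular value gap can replace \eqref{eq:exp}.

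\begin{theorem}\label{thm:main}
Let a real, consistent tableau with $\tilde\beta\ge0$ be given.
\begin{enumerate}
\item[(a)] Suppose it is expansive. For every stable minimal system, all admissible step sizes (possibly different for $P$ and $Q$) and every $r$ with $\sigma_r>\sigma_{r+1}$, the matrix $\hat A$ is stable and \eqref{eq:bound} holds. Moreover $P\ge\mathcal P$ and $Q\ge\mathcal Q$.
\item[(b)] Suppose it is not expansive, and let $0<\varepsilon<1$. There are a stable minimal system with diagonal $A$ and an admissible, eventually constant step size sequence, used for both gramians, such that $\sigma_2<\varepsilon\sigma_1$ and the transfer function $\hat G$ of order $r=1$ has a positive pole. The same holds with $P_N$ and $Q_N$ for all large $N$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) For $x\perp\mathcal K$ we have $x^\T g\equiv0$ and thus $K_jx=0$. So the rows of $K_j$ lie in $\mathcal K$, and every term of the sum in \eqref{eq:res} is negative semidefinite. Let $N\to\infty$, argue likewise for $Q$, and apply Lemma~\ref{lem:gen}.

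(b) We use systems $A=\diag(\lambda_a)$, $B=\one$, $C=\one^\T X$ with $X=\diag(c_a)$. The $\lambda_a<0$ are distinct with $I-\lambda_a\Lambda$ regular, and all $c_a$ are nonzero. Such a system is stable and minimal.

\emph{Step 1: the step sizes.} Take $q$ steps of size $1/q$, one step of size $1$, and then steps of size $1/q$ forever. Since $R(z)=1+z+O(z^2)$, these are admissible for large $q$. Also $\pi_q(\lambda_a)\to e^{\lambda_a}$ and $\sum_j\pi_j(\lambda_a)^2=O(q)$ as $q\to\infty$. Because $d^\T\one=0$, we have $m(\lambda_a/q,\lambda_b/q)=O(q^{-2})$. The small steps therefore contribute $O(1/q)$ to \eqref{eq:scalar}, and $P$ tends to the positive semidefinite matrix
\begin{equation}\label{eq:Pstar}
P_*=\big[k_*(\lambda_a,\lambda_b)\big]_{a,b},\qquad k_*(z,z')=\frac{e^{z+z'}m(z,z')-1}{z+z'} .
\end{equation}
For a real vector $w$ put
\[
b(w)=\one^\T w,\qquad \rho(w)=\sum_{a,b}w_aw_b\,e^{\lambda_a+\lambda_b}m(\lambda_a,\lambda_b),
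\]
where $w_a$ now denotes an entry of $w$. Then $2w^\T AP_*w=\rho(w)-b(w)^2$.

Call the system \emph{prepared} if $XP_*$ has a simple eigenvalue $\theta>0$, all its other eigenvalues have modulus less than $\varepsilon\theta$, and the eigenvector $w$ for $\theta$ satisfies $\rho(w)>0$ and $b(w)\ne0$. For such a system, truncation with $P_*$ and $XP_*X$ has $\sigma_1=\theta$ and $\sigma_2<\varepsilon\theta$. For $r=1$, the vectors $V$ and $W$ are multiples of $P_*w$ and $w$. Hence
\begin{equation}\label{eq:first}
\hat A=\frac{\rho(w)-b(w)^2}{2\,w^\T P_*w},\qquad \hat C\hat B=\frac{\theta\,b(w)^2}{w^\T P_*w}\neq0 ,
\end{equation}
where $w^\T P_*w>0$ because $P_*w\ne0$. It suffices to find a prepared system with $b(w)^2<\rho(w)$. By continuity the claim then holds for large $q$, and for this $q$ and all large $N$.

We will append eigenvalues $-L$ with $L\to\infty$. As $m$ is rational, the new terms in $\rho$ decay exponentially in $L$, and
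\begin{equation}\label{eq:fast}
L\,k_*(-L,\lambda_a)\to1,\qquad 2L\,k_*(-L,-L)\to1 .
\end{equation}

\emph{Step 2: a prepared system exists.} By Lemma~\ref{lem:kernel} there are $\lambda_1,\dots,\lambda_p$ and $y\in\RR^p$ with nonzero entries such that $\rho(y)>0$. Append $\lambda_{p+1}=-L$ and set
\[
w=\begin{bmatrix}L^{-2}y\\1\end{bmatrix},\qquad c_a=\frac{w_a}{(P_*w)_a}.
\]
By \eqref{eq:fast}, $L(P_*w)_a\to1$ for $a\le p$ and $2L(P_*w)_{p+1}\to1$. So the $c_a$ are well defined and nonzero for large $L$, with $c_a=O(1/L)$ for $a\le p$ and $c_{p+1}/(2L)\to1$. By construction $XP_*w=w$, and
\[
XP_*\to\begin{bmatrix}0&0\\2\cdot\one^\T&1\end{bmatrix},\qquad L^4\rho(w)\to\rho(y),\qquad b(w)\to1 .
\]
The system is therefore prepared for large $L$.

\emph{Step 3: decreasing $b(w)^2/\rho(w)$.} Given a prepared system, append the eigenvalue $-L$ with the coefficient $c=-\varepsilon\theta L$. By \eqref{eq:fast}, the new product matrix tends to
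\[
\begin{bmatrix}XP_*&0\\-\varepsilon\theta\,\one^\T&-\varepsilon\theta/2\end{bmatrix}.
\]
Its only new eigenvalue is $-\varepsilon\theta/2$. Its eigenvector for $\theta$ is $w$, extended by the entry $-2\varepsilon\,b(w)/(2+\varepsilon)$. So the new eigenvector can be scaled such that, as $L\to\infty$, its value of $\rho$ tends to $\rho(w)$ and its value of $b$ tends to
\[
\chi\, b(w),\qquad \chi=\frac{2-\varepsilon}{2+\varepsilon}\in(0,1).
\]
For large $L$ the new system is prepared, and its ratio $b^2/\rho$ is less than $\chi$ times the old one. Finitely many repetitions give $b^2<\rho$.
\end{proof}

Each nonzero eigenvalue of $\Lambda$ costs one shifted linear solve per step and contributes a finite expansion point \cite[Sec.~2.2, Thm.~3.1]{BF20}. The number of these eigenvalues limits the order.

\begin{corollary}\label{cor:order}
Let the tableau be expansive, and let $\Lambda$ have $\nu$ nonzero eigenvalues, counted with multiplicity. Then the method $(\Lambda,\beta)$ has order at most $2\nu+2$. The bound is attained for every $\nu\ge0$. In particular, an explicit expansive method has order at most two.
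\end{corollary}
\begin{proof}
By \eqref{eq:exp} and \eqref{eq:m} we have $m(\bar z,z)\le0$, that is,
\begin{equation}\label{eq:grow}
|R(z)|^2\ge1+2\Real(z)\,\phi(\bar z,z)\ge1\qquad\text{for }\Real z\ge0 .
\end{equation}
So $1/R(-z)$ is bounded by one on $\CC_-$. It approximates $e^z$ to the same order as $R$, and its numerator divides $\det(I+z\Lambda)$, which has degree $\nu$. By the order star theorem of \cite{WHN78}, see \cite[Sec.~IV.4]{HW96}, a rational approximation of $e^z$ which is bounded by one on $\CC_-$ and has at most $\nu$ zeros has order at most $2\nu+2$.

The Lobatto IIIC method with $s=\nu+2$ stages has positive weights and order $2s-2$. It is algebraically stable, and its stability function has numerator degree $s-2$ and denominator degree $s$ \cite[Sec.~IV.5, IV.12]{HW96}. Its adjoint, with $\tilde\beta=\beta$, is expansive and has the same order. The numerator just mentioned is $\det(I+z(\one\beta^\T-\Lambda))$, so the adjoint tableau has exactly $\nu$ nonzero eigenvalues.
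\end{proof}

\subsection{Constant step sizes}
The counterexamples above use two different step sizes. We now show that in many cases one is enough. Call a tableau \emph{safe for constant steps} if $\alpha(\hat A)\le0$ for every stable minimal system, every admissible constant step size used for both gramians, and every $r$ with $\sigma_r>\sigma_{r+1}$. Rescaling $A$, we may take the step size to be one. Summing a geometric series then gives, with the eigenvectors used in \eqref{eq:scalar},
\begin{equation}\label{eq:kconst}
w_a^\T Pw_b=\frac{\phi(\lambda_a,\lambda_b)}{1-R(\lambda_a)R(\lambda_b)} .
\end{equation}

\begin{theorem}\label{thm:const}
Let a real, consistent tableau with $\tilde\beta\ge0$ be given.
\begin{enumerate}
\item[(a)] If $|R(\ii y)|<1$ for some $y\in\RR$, it is not safe for constant steps. For every $\varepsilon>0$ there is a counterexample with $n=3$, $r=2$ and $\sigma_3<\varepsilon\sigma_2$.
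\item[(b)] Suppose that the rational function $R$ has degree $s$ and no zero in $\CC_+$. Then the tableau is safe for constant steps if and only if $\tilde\beta=\beta$ and $M\le0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $\psi(z)=\tilde\beta^\T g(z)=\phi(z,0)$. As $\psi(0)=R'(0)=1$, we can move $y$ slightly so that in addition $I-\ii y\Lambda$ is regular, $R(\ii y)\notin\RR$ and $\psi(\ii y)\neq0$. Choose $\lambda<0$ so close to zero that $I-\lambda\Lambda$ is regular, $|R(\lambda)|<1$, $\psi(\lambda)\ne0$ and $\phi(\ii y,\lambda)\neq0$. Let $(A,B)$ be real and controllable with $n=3$ and $\sigma(A)=\{\ii y,-\ii y,\lambda\}$. The step size one is admissible. The range of $P$ contains all $R(A)^j\psi(A)B$. These vectors span $\RR^3$, because $R(A)$ has distinct eigenvalues and $\psi(A)$ is regular. So $P=ZZ^\T$ with regular $Z$.

Put $F=Z^{-1}AZ$. Let $Fv=\lambda v$ and $F^\T w=\lambda w$ with $\|v\|=w^\T v=1$. An eigenvector of $F^\T$ for $\ii y$ is orthogonal to $v$. By \eqref{eq:kconst} it is not orthogonal to $w$. Hence $w$ is not a multiple of $v$, and
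\[
u_1=w-v,\qquad u_2=F^\T v-\lambda v
\]
are nonzero vectors in $v^\perp$. By \eqref{eq:X}, the matrices $H\in\mathcal S(F)$ with $Hv=0$ form a two-dimensional space. Its nonzero elements have kernel $\spa v$ and range $v^\perp$. Thus one of them satisfies $Hu_2=u_1$.

For $\eta\neq0$ the matrix $H+\eta ww^\T\in\mathcal S(F)$ is regular and so defines an observable $C$. Its eigenvalue of smallest modulus is $\eta+O(\eta^2)$, with a unit eigenvector $f=v+\eta v'+O(\eta^2)$, $v'\perp v$. Comparing first order terms gives $Hv'+w=v$, so $v'=-u_2$. For $r=2$ the dominant subspace is $f^\perp$, and
\[
\tr\hat A=\tr F-f^\T Ff=\eta\|u_2\|^2+O(\eta^2),\qquad \sigma_3/\sigma_2=O(\eta).
\]
Fix a small $\eta>0$, so that $\tr\hat A>0$ and $\sigma_3<\varepsilon\sigma_2$. Both inequalities persist when $A$ is replaced by the stable matrix $A-\delta I$ with small $\delta>0$.

(b) Sufficiency follows from Theorem~\ref{thm:main}. Let the tableau be safe. By (a), $|R|\ge1$ on the imaginary axis. The maximum principle for $1/R$ extends this to the closed right half-plane, including $\infty$. So for all but finitely many $\zeta$ with $|\zeta|<1$, the equation $R(z)=\zeta$ has $s$ distinct solutions $z_1,\dots,z_s\in\CC_-$. The matrices $I-z_a\Lambda$ are regular, since $\deg R=s$ forces every zero of $\det(I-z\Lambda)$ to be a pole of $R$.

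Take a real controllable pair $(A,B)$ whose eigenvalues are the elements of $\{z_a\}\cup\{\overline{z_a}\}$, each of them simple. Theorem~\ref{thm:pole} gives $AP+PA^\T\le0$, which is trivial if $P=0$. By \eqref{eq:kconst} and \eqref{eq:m} this implies
\begin{equation}\label{eq:fibre}
\big[m(\overline{z_a},z_b)\big]_{a,b}\le(1-|\zeta|^2)\,\one\one^\T .
\end{equation}
Put $t=1/(1-\zeta)$. From $\Lambda g(z)=(g(z)-\one)/z$ and $\beta^\T g(z_a)=-1/(tz_a)$ we see that $g(z_a)$ is an eigenvector of $\Lambda-t\one\beta^\T$ for the eigenvalue $1/z_a$. Hence the $\kappa(z_a)$ form a basis of $\CC^s$. For $x=\sum_ay_a\kappa(z_a)$ we have $\sum_ay_a=-t\beta^\T x$. As $(1-|\zeta|^2)|t|^2=2\Real t-1$, inequality \eqref{eq:fibre} becomes
\[
x^{\mathsf H}Mx-2\Real\big(\bar t\;\overline{\beta^\T x}\;d^\T x\big)\le(2\Real t-1)\,|\beta^\T x|^2\qquad\text{for all }x\in\CC^s .
\]
By continuity this holds whenever $\Real t\ge\frac12$. Letting $\Imag t\to\pm\infty$ shows that $\overline{\beta^\T x}\,d^\T x$ is always real. For $x=\one+\ii d$ its imaginary part is $\|d\|^2$, so $d=0$. The choice $t=\frac12$ now gives $M\le0$.
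\end{proof}

\section{Connection to other methods}\label{sec:connect}

\subsection{The ADI iteration}
For $\tilde\beta=\beta>0$ and $M=0$, the quadrature \eqref{eq:alg} is equivalent to the ADI iteration \cite{BF19}. Among the A-stable methods, i.e.\ those with $|R|\le1$ on $\CC_-$, there is essentially no other stability preserving choice.

\begin{corollary}\label{cor:adi}
Let the method be A-stable. If the tableau is expansive, then $x^\T Mx=0$ on $\mathcal K$, and $P=\mathcal P$ for all admissible step sizes. If $R$ has degree $s$, then the tableau is safe for constant steps if and only if $\tilde\beta=\beta$ and $M=0$.
\end{corollary}
\begin{proof}
For an expansive tableau, $0\ge\kappa(\ii y)^{\mathsf H}M\kappa(\ii y)=1-|R(\ii y)|^2\ge0$. The vectors $\kappa(\ii y)$ span $\mathcal K+\ii\mathcal K$, and the form is semidefinite there, so it vanishes. Then the sum in \eqref{eq:res} is zero and $P=\mathcal P$.

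Now let $\deg R=s$ and let the tableau be safe. Theorem~\ref{thm:const}(a) gives $|R(\ii y)|=1$, hence $R(z)R(-z)=1$. A zero in $\CC_+$ would produce a pole in $\CC_-$, so Theorem~\ref{thm:const}(b) applies. Its proof also shows $\mathcal K=\RR^s$, and the first part gives $M=0$. The converse follows from Theorem~\ref{thm:main}.
\end{proof}

\subsection{Balanced POD}
In balanced POD only the snapshots $h_j$ enter the gramian. For $0\le\vartheta\le1$ consider
\[
P=\sum_{j\ge1}\omega_j\big((1-\vartheta)h_{j-1}h_{j-1}^\T+\vartheta h_jh_j^\T\big),
\]
which covers both rectangle rules and the trapezoidal rule. The snapshots may come from any real, consistent Runge-Kutta method. As in \cite[Sec.~4.1]{BF20}, this is a case of \eqref{eq:alg} after adding two stages equal to $h_{j-1}$ and $h_j$. We get $\phi(z,z')=1-\vartheta+\vartheta R(z)R(z')$.

An expansive tableau has $m(z,0)=d^\T\kappa(z)=0$. This forces
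\[
R(z)=\frac{1+(1-\vartheta)z}{1-\vartheta z},\qquad m(z,z')=zz'\big(\vartheta^2R(z)R(z')-(1-\vartheta)^2\big).
\]
The functions $z$ and $zR(z)$ are linearly independent, so the condition of Lemma~\ref{lem:kernel} holds exactly for $\vartheta=0$. Within this family, therefore, \emph{only forward Euler snapshots with the left rectangle rule preserve stability for all admissible step sizes}.

\subsection{Finite time horizons}
Let $A$ have distinct eigenvalues. The time-limited gramian on $[0,t_e]$ from \cite{GJ90} satisfies
\[
AP+PA^\T=hh^\T-BB^\T,\qquad h=e^{At_e}B .
\]
By \eqref{eq:res}, so does $P_N$ for $d=0$ and $M=0$, with $h=h_N$. If $h$ and $B$ are linearly independent, the right-hand side is positive on some vector orthogonal to $B$. Theorem~\ref{thm:pole} then provides an output vector and an order with $\alpha(\hat A)>0$. For time-limited truncation this happens for \emph{every} such controllable pair $(A,B)$ and every $t_e$, unless $e^{At_e}$ is a multiple of the identity.

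The limit $N\to\infty$ in Theorem~\ref{thm:main}(a) thus cannot be omitted. For a fixed system and a fixed $r$ with $\sigma_r>\sigma_{r+1}$, stability does carry over to all large $N$ by continuity.

Finally, let $\rank P_N<n$, and suppose that $\psi(\omega_1A)$ is regular, where $\psi=\tilde\beta^\T g$. The range of $P_N$ contains the cyclic vector $\psi(\omega_1A)B$ and is therefore not invariant. By Theorem~\ref{thm:pole}, the untruncated algorithm of \cite{BF20}, run with the same tableau and steps for both gramians, can then place a pole at all but finitely many real points as $C$ varies.

\section{Examples}\label{sec:examples}
In all examples $\tilde\beta=\beta$.

The backward Euler method has $M=1$. With a constant step size, \eqref{eq:res} becomes $AP+PA^\T=\omega APA^\T-BB^\T$. Since $P>0$, this is positive on $B^\perp$. By Theorem~\ref{thm:pole}, for every stable controllable pair with $n\ge2$ distinct eigenvalues and every $\omega>0$, some output vector yields an unstable truncation. For instance, let $\omega=1$ and
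\[
A=\begin{bmatrix}-1&0\\0&-2\end{bmatrix},\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad C=\begin{bmatrix}21&-50\end{bmatrix}.
\]
Then
\[
P=\begin{bmatrix}\frac13&\frac15\\[2pt]\frac15&\frac18\end{bmatrix},\qquad
2P-AP-PA^\T=\begin{bmatrix}\frac43&1\\[2pt]1&\frac34\end{bmatrix},
\]
so $\mu(A,P)=1$. The matrix $\diag(21,-50)P$ has the eigenvalues $\frac74$ and $-1$, and the dominant eigenvector is $[4,-5]^\T$. Truncation to $r=1$ gives
\[
\hat G(z)=\frac{42}{11z-10},
\]
whose pole $\frac{10}{11}$ is close to the supremum in \eqref{eq:sup}.

Forward Euler has $M=-1$ and is expansive. With $E=\left[\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right]$, Heun's method has $M=-\frac14E$ and is expansive, too. The explicit midpoint rule has the same stability function $1+z+z^2/2$, with zeros $-1\pm\ii$, but its matrix $M=\left[\begin{smallmatrix}0&1/2\\1/2&-1\end{smallmatrix}\right]$ is indefinite. By Theorem~\ref{thm:const}(b) it fails even with constant steps. So the stability function alone does not decide the question. The classical fourth order method has $|R(\ii y)|^2=1-y^6/72+y^8/576$ and fails by Theorem~\ref{thm:const}(a).

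Of the two-stage methods used in \cite{BF20}, the Gau\ss-Legendre method has $M=0$ and is expansive. The Radau IA method has $M=\frac1{16}E$ and $|R(\ii y)|<1$ for $y\neq0$, so it fails with constant steps. Its adjoint
\[
\Lambda=\begin{bmatrix}0&1\\0&\frac13\end{bmatrix},\qquad \beta=\begin{bmatrix}\frac14\\[2pt]\frac34\end{bmatrix}
\]
is expansive, has order three, and needs one real linear solve per step.

The implicit trapezoidal rule has $\mathcal K=\RR^2$ and $M=\diag(-\frac14,\frac14)$, so it fails for some step size sequences. For a constant step size, however, the sum in \eqref{eq:res} telescopes, and
\[
AP+PA^\T+BB^\T=-\tfrac14\omega^2ABB^\T A^\T\le0 .
\]
Stability and \eqref{eq:bound} then hold by Lemma~\ref{lem:gen}. Here $\deg R=1<s$, so the degree assumption in Theorem~\ref{thm:const}(b) cannot be dropped.

\section{Conclusion}
For real, consistent tableaus and an infinite time horizon, balanced truncation with Runge-Kutta gramians preserves stability for all admissible step sizes exactly if the tableau is expansive, and the error bound then holds as well. Numerical damping, which is welcome when an ODE is solved for its own sake, rules out this guarantee. For system matrices with distinct eigenvalues and any quadrature rule shared by both gramians, the worst reduced pole is given by a logarithmic norm.

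We have not treated complex tableaus. For constant steps, a finite criterion is still missing for methods with $|R(\ii y)|\ge1$ for all $y$ whose stability function has degree less than $s$ or a zero in $\CC_+$. It is also open what replaces \eqref{eq:sup} when the two gramians are computed by different rules.

\end{document}
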